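# Liberty from Depth: Deep Mean-Field Variational Inference Finds the Posterior Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A product of mean-field weight matrices can represent correlated distributions. We prove that variational inference selects the correct correlations. In a deep linear network that learns an invertible $K\times K$ map, the large-sample mean-field optimum converges with depth to the exact posterior in function-space, except that its covariance is multiplied by (number of units)$/K$. One explicit temperature removes this factor. The result holds at every hidden width of at least $K$, with a finite-sample bound at width $K$. In a regular nonlinear network, replacing each weight matrix by a deep product makes mean-field inference asymptotically at least as accurate as the best Kronecker-factored Gaussian. A single deep product that generates all the weights recovers the full-covariance posterior, including correlations between layers.

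## 1 Introduction

Mean-field variational inference (MFVI) treats the weights of a Bayesian neural network as independent. Farquhar, Smith and Gal (2020) argued that depth can compensate for this restriction. They showed that three factorized linear layers can express any Matrix Variate Gaussian (MVG) distribution, and they gave a universal approximation argument for nonlinear networks.

As they point out, these results concern what the variational family contains. The evidence lower bound (ELBO) is computed in weight-space, and its maximizer need not be good in function-space. Later results on that maximizer have mostly been negative. We therefore study versions of their two hypotheses that concern the optimum:

> **Variational Weight Distribution Hypothesis.** The mean-field optimum of a deep model is at least as accurate as the best MVG approximation for the corresponding shallow model.
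>
> **Variational True Posterior Hypothesis.** As depth grows, the mean-field optimum approaches the true posterior in function-space.

We prove both in the large-sample regime, when the extra depth consists of linear layers and the KL term has the right weight. That weight is
$$T=\frac{\text{output dimension}}{\text{number of hidden and output units}}.$$
It does not depend on the data or the prior scale. Any other weight, including the standard $T=1$, rescales the limiting distribution and leaves its correlations unchanged.

In §3 we treat linear networks at finite sample size and explain the mechanism. In §4 we prove the main theorem, which allows arbitrary widths and nonlinear likelihoods. In §5 we deduce that deep MFVI can recover the posterior of every regular model. All proofs are in the appendix.

## 2 Related Work

Structured approximations such as the MVG model correlations explicitly (Louizos and Welling, 2016; Zhang et al., 2018). Farquhar et al. (2020) proposed depth as an alternative, and we use their product matrix throughout. Foong et al. (2020) proved that deep mean-field networks can express arbitrary predictive means and variances, but found experimentally that inference misses good solutions. For a fixed dataset and odd activations, Coker et al. (2022) proved that the optimum reverts to the prior as width grows. We let the sample size grow, so their theorem is consistent with ours.

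For identifiable models, the variational Bernstein–von Mises theorem gives a limit with diagonal covariance (Wang and Blei, 2019). Correlations can be recovered by post-processing (Giordano et al., 2015) or with a full-covariance family (Margossian and Saul, 2024). We use a redundant parameterization instead, the linear overparameterization that Arora et al. (2018) studied for optimization.

Redundancy is known to cause pruning and excess predictive variance (Trippe and Turner, 2018; Kurle et al., 2022). Huix et al. (2022) scale the KL term inversely with the width of a shallow network. Odgers et al. (2026) show that MFVI in linear regression overestimates variance in some directions and underestimates it in others, so that different directions need different temperatures. We show that with depth one temperature serves every direction.

The closest exact analyses have one hidden layer. Nakajima and Watanabe (2007) solve variational Bayes for such linear networks. Zhang and Randrianarisoa (2026) find their tempered infinite-width limits for whitened inputs and a scalar output. The idea that optimization chooses coordinates in which independence is cheap goes back to Hinton and van Camp (1993). It has been established for latent coordinates in two-factor models (Nakajima et al., 2011; Lucas et al., 2019). We know of no earlier theorem in which depth drives the mean-field optimum to a correlated function-space posterior.

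## 3 Recovery of the Posterior in Deep Linear Mean-Field Networks

**Defining a Stack:** A *stack* consists of $L\ge3$ matrices $W_l\in\mathbb R^{h_l\times h_{l-1}}$, with $h_0=h_L=K$ and all $h_l\ge K$. Its product matrix and its number of units are
$$M=W_L\cdots W_1,\qquad H=h_1+\dots+h_L.$$
Under the prior $p$, the weights are independent $\mathcal N(0,s^2)$ variables. Under a mean-field distribution $q$, they are independent $\mathcal N(\mu_e,v_e)$ variables with $v_e>0$. Let $n\ell_n\ge0$ be the negative log-likelihood of $n$ observations, less its minimum. MFVI at temperature $T$ minimizes
$$J(q)=\mathbb E_q[n\ell_n]+T\,\mathrm{KL}(q\|p).\tag{1}$$

We identify a matrix with the vector of its stacked columns. We write $\|x\|$ for the Euclidean norm and $|x|_F^2=x^\top Fx$. The 2-Wasserstein distance in the norm $|\cdot|_F$ is $\mathcal W_F$. An MVG covariance is a Kronecker product $V\otimes U$ of positive definite matrices.

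**A Finite-Sample Result:** Consider regression $y=Mx+\text{noise}$, with Gaussian noise of precision $\Lambda\succ0$ and with $S=\frac1n\sum_i x_ix_i^\top\succ0$. If $\hat M$ is the least-squares estimate, then
$$\ell_n(M)=\tfrac12|M-\hat M|_F^2,\qquad F=S\otimes\Lambda.$$
The flat-prior posterior is $\mathcal N(\hat M,F^{-1}/n)$. This is also the large-sample form of the deep network's own exact posterior (Appendix A.4).

**Theorem 1.** *Let all $h_l=K$ and let $\hat M$ be invertible. There is a constant $C$, depending only on $K,s,\hat M,S,\Lambda$ and locally bounded in them, with the following property. For all $L\ge3$ and $T>0$ such that $N=n/(TL)\ge C\log L$, every minimizer of $J$ satisfies*
$$\mathcal W_F^2\Big(\sqrt N\,(M-\hat M),\ \mathcal N(0,F^{-1})\Big)\le C\Big(\frac1L+\frac1N\Big).$$

At $T=1/L$, the optimum therefore converges to the posterior whenever $L\to\infty$ and $\log L=o(n)$. The error is measured on the scale of the posterior's own spread. At $T=1$, if $L\to\infty$ and $L\log L=o(n)$, the optimum has the correct limiting correlation matrix and $L$ times the correct covariance.

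For example, take two standardized inputs with correlation $\rho$. The two entries in a row of $M$ have posterior correlation $-\rho$. One mean-field layer reports zero, whereas the deep optimum converges to $-\rho$.

**Why Does the ELBO Find the Correlations?** To first order, each layer adds an independent Gaussian perturbation to $M$. The entropy of a layer's weights equals the entropy of its perturbation, up to a Jacobian term. Summed over layers, these terms depend only on $\det\mathbb EM$. Thus (1) contains $L$ copies of the function-space Gaussian variational objective.

A change of hidden basis lets every interior layer attain the minimum of that objective. The prior charges for the change of basis only in the first and last layers, while all the interior layers benefit. Each interior layer therefore contributes about one copy of the posterior covariance, multiplied by $T$.

**Remark 1.** Width alone cannot do this. With two weight layers, entries of $M$ in different rows and different columns are uncorrelated at every width (Farquhar et al., 2020).

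**Is Invertibility Needed?** The interior layers only see directions that the learned map transmits. The next bound shows that the conclusion fails on the other directions.

**Proposition 1.** *Consider the same regression with $S=I$, allowing any input dimension and any hidden widths. At every stationary point of $J$, and for every $x\in\ker\hat M$,*
$$n\,\mathbb E_q|Mx|_\Lambda^2\le T h_1\|x\|^2.$$

The flat-prior posterior gives $K\|x\|^2$. At $T=K/H$, MFVI retains at most a fraction $h_1/H$ of this uncertainty. The construction in §5 avoids the obstruction.

## 4 Variational Weight Distribution Hypothesis in Nonlinear Networks

Let a model have parameter $\theta=(M^{(1)},\dots,M^{(r)})\in\mathbb R^d$, consisting of $r$ matrices of size $K\times K$. An example is the network
$$f_\theta(x)=M^{(r)}\phi\big(\cdots\phi(M^{(1)}x)\big).$$
We replace each matrix by a stack, using a common architecture, and minimize (1) jointly over all weights.

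**Regular Models:** Fix the data sequence. We call nonnegative losses $\ell_n$ on $\mathbb R^d$ *regular* if there is a finite nonempty set $\Theta^*$ of modes with the following properties.

- **(R1)** Each mode $\theta^*$ has centres $\hat\theta_n\to\theta^*$ and a matrix $F\succ0$ such that, for every $\eta>0$, there is $\delta>0$ with
$$\big|n\ell_n(\hat\theta_n+x/\sqrt n)-\tfrac12|x|_F^2\big|\le\eta(1+\|x\|^2)$$
for all large $n$ and all $\|x\|\le\delta\sqrt n$.
- **(R2)** For every $\delta>0$, $\liminf_n\inf\{\ell_n(\theta):\operatorname{dist}(\theta,\Theta^*)\ge\delta\}>0$.
- **(R3)** There are fixed $C,\kappa$ with $\ell_n(\theta)\le C(1+\|\theta\|)^\kappa$.

These are the usual local expansion and separation conditions, together with polynomial growth. For instance, take a tanh network with squared loss and bounded i.i.d. data, and add a large constant to the loss outside a centred ball. Suppose the population minimizers in that ball are interior, are symmetric copies of one another, and have nonsingular Hessians. Then the uniform law of large numbers gives (R1)–(R3) almost surely.

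**The Benchmarks:** Near a mode, the exact posterior of $\sqrt n(\theta-\hat\theta_n)$ converges to
$$p_\infty=\mathcal N(0,F^{-1}).$$
Let $\Sigma_{\rm MVG}$ minimize $\mathrm{KL}(\mathcal N(0,\Sigma)\|p_\infty)$ over block-diagonal $\Sigma$ with one Kronecker block per matrix. This is the optimal layerwise MVG approximation. It exists and is unique by Lemma 2.

Our error parameter is
$$\varepsilon=\frac{h_1+h_{L-1}+s^{-2}}{H}.$$
If the hidden layers have common width $h$ and $s^2\ge1/h$, then $\varepsilon\le3/(L-1)$, whatever the width.

**Theorem 2.** *Let the model be regular, with all $r$ matrices invertible at every mode. Fix any stack architecture and any $s,T>0$. Let $q_n$ be mean-field distributions with $J(q_n)\le\inf J+o(1)$.*

*The sequence splits into finitely many subsequences, along each of which $\theta$ converges in $L^2$ to one mode. Along such a subsequence, put*
$$\tau=\frac{TH}{K},\qquad X_n=\sqrt{n/\tau}\,(\theta-\hat\theta_n),\qquad\Sigma_n=\operatorname{Cov}_{q_n}X_n.$$
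*The following hold as $n\to\infty$, with $C$ depending only on $K$, $r$, the modes and their matrices $F$.*

*(a) $\mathbb EX_n\to0$ and $\mathbb E|X_n|_F^2\to d$.*

*(b) The optimum is nearly Gaussian, and that Gaussian is at least as accurate as the best MVG up to $C\varepsilon$:*
$$\limsup\mathcal W_F^2\big(X_n,\mathcal N(0,\Sigma_n)\big)\le C\varepsilon,$$
$$\limsup\mathrm{KL}\big(\mathcal N(0,\Sigma_n)\|p_\infty\big)\le\mathrm{KL}\big(\mathcal N(0,\Sigma_{\rm MVG})\|p_\infty\big)+C\varepsilon.$$

*(c) If $F$ is block-diagonal with Kronecker blocks, then $\limsup\mathcal W_F^2(X_n,p_\infty)\le C\varepsilon$.*

*(d) For every $F$,*
$$\limsup\mathcal W_F^2\big(X_n,\mathcal N(0,\Sigma_{\rm MVG})\big)\le C\big(\varepsilon+KL/H\big).$$

Part (a) shows that $T=K/H$ is the only temperature giving the correct total variance. Part (b) is the Variational Weight Distribution Hypothesis. Part (c) covers deep linear regression at every width. Part (d) identifies the limit for stacks that are both deep and wide: MFVI becomes optimal Kronecker-factored inference, with squared error $O(1/L+K/h)$.

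**Why Count Units?** In the limit, the optimum carries its mean through exactly $K$ units in each layer. Each of the $LK^2$ weights joining these units contributes $T/n$ to the variance, measured in $|\cdot|_F$. Each remaining unit transmits only noise and contributes $TK/n$. Weights between two such units contribute nothing. The total is $TKH/n$ per stack, against $K^2/n$ per matrix for the posterior.

## 5 Variational True Posterior Hypothesis for Every Regular Model

Separate stacks cannot correlate different layers of the original network. We now generate all its parameters from one stack, used as a linear hypernetwork (cf. Ha et al., 2017).

Take any regular model on $\mathbb R^d$. No matrix structure or invertibility is assumed. Use one stack with $K=d$, and read $d$ copies of the model from the columns of its product:
$$\theta_j=(M-\alpha I)e_j,\qquad j=1,\dots,d.$$
Here $\alpha$ is any number outside the finite set $\{0\}\cup\{-\mathbf 1^\top\theta^*:\theta^*\in\Theta^*\}$. Train the copies on the same data, with loss
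$$\tilde\ell_n(M)=\sum_{j=1}^d\ell_n(\theta_j)+\sum_{j=1}^d\big(\|\theta_j-\theta_1\|-\delta_0\big)_+.$$
The constant $\delta_0>0$ is smaller than the distance between any two modes. The second sum keeps the copies at the same mode, and can be omitted if there is only one.

**Theorem 3.** *Let $q_n$ minimize (1) for $\tilde\ell_n$ to within $o(1)$, at $T=d/H$. The sequence splits into finitely many subsequences, along each of which $\theta_1$ converges in $L^2$ to one mode and*
$$\limsup_{n\to\infty}\mathcal W_F^2\Big(\sqrt n(\theta_1-\hat\theta_n),\ \mathcal N(0,F^{-1})\Big)\le C\varepsilon.$$
*The constant depends only on the model and $\alpha$. In particular, with width $d$, fixed $s$ and $T=1/L$, the bound is $O(1/L)$.*

Here $F$ is an arbitrary positive definite matrix, so all correlations within and between layers are recovered. Neither the architecture nor the temperature uses $F$.

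Suppose also that $f_\theta(x)$ is continuously differentiable in $\theta$ near the mode. By the delta method, the rescaled joint predictions at finitely many inputs are then asymptotically within $O(\sqrt\varepsilon)$ of those of the exact posterior near that mode, in bounded-Lipschitz distance.

## 6 Discussion

In the settings above, depth gives the ELBO a reason to learn posterior correlations, because one change of basis benefits many layers. Depth also multiplies the variance by a known factor. Lowering the temperature to $K/H$ corrects this, even when the likelihood is well specified.

There are several limitations. First, we describe global optima and do not prove that gradient descent reaches them. Second, Theorems 2 and 3 take $n\to\infty$ at a fixed architecture, and only Theorem 1 lets depth and sample size grow together. Third, the added layers are linear and the original model is regular. This excludes original networks with redundant units, or with continuous symmetries such as ReLU rescaling that have not been fixed. Fourth, Theorem 3 uses at least $Ld^2$ weights, so it saves no parameters over a full covariance. Finally, we do not claim that the rates in depth are optimal.

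## A Proofs

Positive constants $c,C$ may change from line to line. For one stack, write
$$R(q)=2\,\mathrm{KL}(q\|p)=\sum_e\big[\mu_e^2/s^2+\psi(v_e)\big],\qquad\psi(v)=v/s^2-\log(v/s^2)-1\ge0.$$

### A.1 Covariances of the Product Matrix

Write each weight as $\mu_e+\sqrt{v_e}\,\xi_e$, with independent standard Gaussians $\xi_e$. Then $M$ is a multilinear polynomial in the $\xi_e$, with constant term $\bar M=\mu_L\cdots\mu_1$. Distinct monomials are orthonormal, so covariances add over disjoint groups of monomials.

Let $A,B$ be invertible $K\times K$ matrices and let $t$ be a positive $K\times K$ array. If $\Xi$ has independent standard Gaussian entries and $\circ$ is the entrywise product, then $A(\sqrt t\circ\Xi)B$ has covariance
$$\Gamma(A,t,B)=(B^\top\otimes A)\operatorname{diag}(t)(B^\top\otimes A)^\top.$$
Hence
$$\log\det\Gamma(A,t,B)=\sum_{ij}\log t_{ij}+2K\log|\det AB|.\tag{2}$$
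When $t=wu^\top$, this covariance is $(B^\top\operatorname{diag}(u)B)\otimes(A\operatorname{diag}(w)A^\top)$. It is then also the covariance of $A(\sqrt w\circ\xi)(\sqrt u\circ\zeta)^\top B$, for independent standard Gaussian vectors $\xi,\zeta$.

**Lemma 1.** *For invertible $M$ and $U,V\succ0$, there are $A,B$ and a positive rank-one array $t$ with $AB=M$ and $\Gamma(A,t,B)=V\otimes U$.*

*Proof.* Take a singular value decomposition $U^{-1/2}MV^{-1/2}=O_1\operatorname{diag}(\sigma)O_2^\top$. Set $A=U^{1/2}O_1\operatorname{diag}(\sigma)$, $B=O_2^\top V^{1/2}$ and $t_{ij}=\sigma_i^{-2}$. ∎

For a positive definite $K^2\times K^2$ matrix $F$, define
$$D(\Sigma)=\operatorname{tr}(F\Sigma)-\log\det(F\Sigma)-K^2=2\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\|\mathcal N(0,F^{-1})\big).$$
This function is nonnegative and convex. Its sublevel sets are compact subsets of the positive definite cone. Applying $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$ to the eigenvalues of $F^{1/2}\Sigma F^{1/2}$ gives
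$$\mathcal W_F^2\big(\mathcal N(0,\Sigma),\mathcal N(0,F^{-1})\big)\le D(\Sigma).\tag{3}$$
For $\Sigma'\succeq0$ and $\Sigma\succ0$, we also have
$$\mathcal W_F^2\big(\mathcal N(0,\Sigma'),\mathcal N(0,\Sigma)\big)\le\frac{\lambda_{\max}(F)}{\lambda_{\min}(\Sigma)}\|\Sigma'-\Sigma\|^2.\tag{4}$$
To see this, couple through square roots and put $P=\Sigma'^{1/2}-\Sigma^{1/2}$. Taking the inner product of $\Sigma'-\Sigma=\Sigma'^{1/2}P+P\Sigma^{1/2}$ with $P$ gives $\lambda_{\min}(\Sigma)^{1/2}\|P\|\le\|\Sigma'-\Sigma\|$.

**Lemma 2.** *$D$ has a unique minimizer $\Sigma^*$ among Kronecker covariances. Every Kronecker covariance with $\operatorname{tr}(F\Sigma)=K^2$ satisfies*
$$\|\Sigma-\Sigma^*\|^2\le C\big(D(\Sigma)-D(\Sigma^*)\big),$$
*where $C$ depends only on $F$.*

*Proof.* Kronecker covariances form a closed subset of the positive definite cone, so a minimizer exists. Write any other one as $\Sigma=\Sigma^{*1/2}e^X\Sigma^{*1/2}$, with $X$ symmetric, and put $F'=\Sigma^{*1/2}F\Sigma^{*1/2}$. Replacing $X$ by $yX$ gives a Kronecker covariance for every real $y$. Stationarity at $y=0$ gives $\operatorname{tr}(F'X)=\operatorname{tr}X$. Therefore
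$$D(\Sigma)-D(\Sigma^*)=\operatorname{tr}\big(F'(e^X-I-X)\big)\ge\lambda_{\min}(F')\operatorname{tr}(e^X-I-X).$$
This proves uniqueness. The trace condition bounds the eigenvalues $\lambda$ of $e^X$ from above. On that range $(\lambda-1)^2\le C(\lambda-1-\log\lambda)$. ∎

### A.2 Proof of Theorem 1

Minimizers exist because $J$ is continuous and coercive in $(\mu,\log v)$. Put $X=\sqrt N(M-\hat M)$ and
$$J'=\frac{2J}{TL}=\mathbb E|X|_F^2+\frac{R(q)}L.$$
Split $X=\Delta+\sum_lZ_l+Y$ into its constant term, the linear terms from each layer, and the terms of higher degree. If $\bar M$ is invertible, the $Z_l$ are independent Gaussians with covariances
$$\Gamma_l=\Gamma(\mu_L\cdots\mu_{l+1},\ Nv_l,\ \mu_{l-1}\cdots\mu_1).$$
By (2),
$$\sum_l\log\det\Gamma_l=LK^2\log N+\sum_e\log v_e+2K(L-1)\log|\det\bar M|.$$
With $c_*=K^2\log(NLs^2)+\log\det F$, this gives the identity
$$J'=c_*+|\Delta|_F^2+\mathbb E|Y|_F^2+\frac1L\sum_lD(L\Gamma_l)+2K\Big(1-\frac1L\Big)\log|\det\bar M|+\frac{\sum_e(\mu_e^2+v_e)}{Ls^2}.\tag{5}$$

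**Step 1: A competitor.** Apply Lemma 1 to $\hat M$ and $F^{-1}=S^{-1}\otimes\Lambda^{-1}$. Take $\mu_1=B$, $\mu_L=A$, all other $\mu_l=I$, and $v_l=t/(NL)$ in every layer. Then $\Delta=0$ and $L\Gamma_l=F^{-1}$ for $1<l<L$. The two remaining values of $D(L\Gamma_l)$ are bounded.

Each noise matrix has expected squared norm at most $C/(NL)$, and the interior means are identities. Independence and orthogonality give, for $N\ge1$,
$$\mathbb E|Y|_F^2\le CN\sum_{k\ge2}\binom Lk\Big(\frac C{NL}\Big)^k\le\frac CN.$$
Consequently
$$\min J'\le c_*+2K\Big(1-\frac1L\Big)\log|\det\hat M|+\frac K{s^2}+C\Big(\frac1L+\frac1N\Big).\tag{6}$$

**Step 2: The minimizer.** Since $R\ge0$, (6) gives
$$|\bar M-\hat M|_F^2\le\frac{K^2\log(NL)+C}N.$$
If $N\ge C_0\log L$ with $C_0$ large, then $\bar M$ lies in a fixed ball around $\hat M$ on which $\log|\det|$ is Lipschitz. Thus (5) applies, and
$$2K\big|\log|\det\bar M|-\log|\det\hat M|\big|\le\frac{C|\Delta|_F}{\sqrt N}\le\frac12|\Delta|_F^2+\frac CN.$$
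The arithmetic–geometric mean inequality, applied to all $KL$ squared singular values of the means, gives
$$\frac1L\sum_l\|\mu_l\|^2\ge K|\det\bar M|^{2/(KL)}\ge K-\frac CL.$$
Compare (5) with (6) and use convexity of $D$:
$$\frac12|\Delta|_F^2+\mathbb E|Y|_F^2+D\Big(\sum_l\Gamma_l\Big)\le C\Big(\frac1L+\frac1N\Big).$$
Couple $X$ with the Gaussian $\sum_lZ_l$ and apply (3). The constants are locally bounded because the construction in Lemma 1 has locally bounded norms and inverses. ∎

### A.3 Proof of Proposition 1

Write $M=PW_1$ and $\Omega=\mathbb E[P^\top\Lambda P]$. Stationarity in the first layer gives
$$(n\Omega+Ts^{-2}I)\mu_1=n\,\mathbb E[P]^\top\Lambda\hat M,\qquad v_{1,ij}=\frac T{n\Omega_{ii}+Ts^{-2}}.$$
If $\hat Mx=0$, the first equation gives $\mu_1x=0$. The second then gives
$$n\,\mathbb E|Mx|_\Lambda^2=\sum_{ij}n\Omega_{ii}v_{1,ij}x_j^2\le Th_1\|x\|^2.\qquad∎$$

### A.4 The Exact Posterior and the Expected Loss

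The stack prior gives $M$ a density that is positive and continuous on invertible matrices. Indeed, condition on $P=W_{L-1}\cdots W_1$, which has rank $K$ almost surely. The rows of $M$ are then independent $\mathcal N(0,\Omega)$ vectors, where $\Omega=s^2P^\top P$. If $y_i$ are the eigenvalues of $M\Omega^{-1}M^\top$, the conditional density is
$$(2\pi)^{-K^2/2}|\det M|^{-K}\prod_i y_i^{K/2}e^{-y_i/2}\le C|\det M|^{-K}.$$
Dominated convergence proves the claim.

Now take any prior density that is positive and continuous at a mode, and condition the posterior on a small ball around that mode. By (R1) and dominated convergence, the law of $\sqrt n(\theta-\hat\theta_n)$ tends to $p_\infty$ in total variation and in second moments.

We next use two standard facts about a polynomial $f$ of degree at most $L$ in independent standard Gaussians.

- Hypercontractivity: $\|f\|_{L^a}\le(a-1)^{L/2}\|f\|_{L^2}$ for $a\ge2$ (Janson, 1997, Chapter 5).
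- Anticoncentration: $\Pr(|f|\le\delta\|f\|_{L^2})\le C_L\delta^{1/L}$ for $f\ne0$ and $\delta>0$ (Carbery and Wright, 2001).

**Lemma 3.** *Let $\ell_n$ be regular, and let the coordinates of $\theta_n$ be such polynomials, with $L$ fixed.*

*(i) If $\mathbb E\ell_n(\theta_n)\to0$, then $\min_{\theta^*\in\Theta^*}\mathbb E\|\theta_n-\theta^*\|^2\to0$.*

*(ii) If $\theta_n$ converges in $L^2$ to a mode, then*
$$2n\,\mathbb E\ell_n(\theta_n)=(1+o(1))\,n\,\mathbb E|\theta_n-\hat\theta_n|_F^2+o(1).$$

*Proof.* (i) By (R2), $\operatorname{dist}(\theta_n,\Theta^*)\to0$ in probability. Suppose a coordinate has standard deviation $\sigma_n>0$. Anticoncentration and a union bound give
$$1-o(1)\le|\Theta^*|\,C_L(\delta/\sigma_n)^{1/L}$$
for every $\delta>0$. Hence all variances tend to zero, and the means approach $\Theta^*$.

(ii) Let $a_n=\mathbb E\|\theta_n-\hat\theta_n\|^2\to0$, and take $\kappa\ge4$ in (R3). On the event $\|\theta_n-\hat\theta_n\|>\delta$, both the loss and its quadratic approximation are at most $C_\delta\|\theta_n-\hat\theta_n\|^\kappa$. By hypercontractivity, this event contributes $O(na_n^{\kappa/2})=o(na_n)$. On its complement, (R1) bounds the error by $2\eta(1+na_n)$, and $\eta$ is arbitrary. ∎

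### A.5 The Large-Sample Limit at a Fixed Architecture

In this subsection only, constants may depend on the architecture, $s$ and $T$.

Call $K$ units in each layer *active* and the other $m_l=h_l-K$ units *spare*. Write $l(g)$ for the layer of a spare unit $g$. A *configuration* $z$ over an invertible matrix $M^*$ consists of:

- $K\times K$ matrices $G_l$ with $G_L\cdots G_1=M^*$;
- a positive $K\times K$ array $t_l$ for each weight layer;
- positive vectors $u_g,w_g\in\mathbb R^K$ for each spare unit.

Put $A_l=G_L\cdots G_{l+1}$ and $B_l=G_l\cdots G_1$, with $A_L=B_0=I$. Using independent standard Gaussian arrays and vectors, define
$$Z(z)=\sum_lA_l(\sqrt{t_l}\circ\Xi_l)B_{l-1}+\sum_gA_{l(g)+1}(\sqrt{w_g}\circ\xi_g)(\sqrt{u_g}\circ\zeta_g)^\top B_{l(g)-1},\tag{7}$$
$$\mathcal R(z)=\sum_l\|G_l\|^2/s^2-\sum_{l,i,j}\log t_{lij}-\sum_{g,i}\log(u_{gi}w_{gi}).$$
Finally, set
$$c_n=KH\log n+(\log s^2-1)\Big(LK^2+2K\sum_lm_l\Big).$$
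The next two lemmas show that configurations describe all the limits relevant to the optimum.

**Lemma 4.** *For every configuration $z$ over $M^*$ and every sequence $M_n\to M^*$, there are mean-field $q_n$ with*
$$\sqrt n(M-M_n)\to Z(z)\ \text{ in }L^2,\qquad R(q_n)=c_n+\mathcal R(z)+o(1).$$

*Proof.* Give the active blocks means $G_l$, replacing $G_L$ by $M_nM^{*-1}G_L$. Set all other means to zero. Choose variances as follows, where $i,j$ are active and $g,g'$ are spare.

| Weight | Variance |
|---|---|
| $j\to i$ in layer $l$ | $t_{lij}\,n^{-1}$ |
| $j\to g$ | $u_{gj}\,n^{-1+l(g)/L}$ |
| $g\to i$ | $w_{gi}\,n^{-l(g)/L}$ |
| $g\to g'$ | $s^2$ |

The first three kinds tend to zero, and the last kind has zero KL cost. Since $LK^2+K\sum_lm_l=KH$, the formula for $R$ follows.

Every nonconstant monomial of $M$ with nonzero coefficient is made of active-to-active weights and complete excursions through spare units. An active-to-active weight contributes a factor of order $n^{-1}$ to the variance. An excursion through spare layers $l,\dots,l'$ contributes a factor of order $n^{-1-(l'-l)/L}$. So only the monomials in (7) survive multiplication by $\sqrt n$. ∎

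**Lemma 5.** *Let $q_n$ be mean-field with $\bar M\to M^*$ invertible, and put $\sigma_n^2=\mathbb E\|M-\bar M\|^2$.*

*(i) For large $n$, $R(q_n)\ge c_n-KH\log(n\sigma_n^2)-C$.*

*(ii) Suppose $n\sigma_n^2\le C$ and $R(q_n)\le c_n+C$. Along a subsequence, after relabelling units, there is a configuration $z$ over $M^*$ such that*
$$R(q_n)\ge c_n+\mathcal R(z)+o(1),\qquad\sqrt n(M-\bar M)=Z_n+Y_n.$$
*Here $Z_n$ and $Y_n$ are centred and uncorrelated, and $Z_n\to Z(z)$ in $L^2$.*

*Proof.* **Step 1: Choosing active units.** For a unit $i$ in layer $l$, let $a_i$ be column $i$ of $\mu_L\cdots\mu_{l+1}$ and let $b_i^\top$ be row $i$ of $\mu_l\cdots\mu_1$. In each layer, $\bar M=\sum_ia_ib_i^\top$.

By Cauchy–Binet, we can choose $K$ units whose columns $a_i$ and rows $b_i^\top$ form matrices $\tilde A_l,\tilde B_l$ with $|\det\tilde A_l\det\tilde B_l|\ge c$. Call these units active and label them $1,\dots,K$. Put $\lambda=2+\|\mu\|$, where $\mu$ collects all the means. Both matrices have norm at most $C\lambda^L$. Hadamard's inequality therefore gives $\|a_i\|,\|b_i\|\ge c\lambda^{-C}$ for every active unit.

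**Step 2: Bounding the KL term.** Write $v_{ij}$ for the variance of the weight $j\to i$. Orthogonality of monomials gives, for every weight $j\to i$ and every path $j\to g\to i$ respectively,
$$v_{ij}\|a_i\|^2\|b_j\|^2\le\sigma_n^2,\qquad v_{ig}v_{gj}\|a_i\|^2\|b_j\|^2\le\sigma_n^2.\tag{8}$$
For active $i,j$ and spare $g$, set
$$t_{lij}=nv_{ij},\qquad u_{gj}=v_{gj}/v_{g1},\qquad w_{gi}=nv_{ig}v_{g1}.$$
By (8), every $t_{lij}$ and every product $w_{gi}u_{gj}$ is at most $C\lambda^Cn\sigma_n^2$.

Use $\psi(v)\ge-\log v+\log s^2-1$ on all weights with an active endpoint. This gives
$$R(q_n)\ge c_n+\frac{\|\mu\|^2}{s^2}-\sum_{l,i,j}\log t_{lij}-\frac1K\sum_{g,i,j}\log(w_{gi}u_{gj})+\sum_{g\to g'}\psi(v_{g'g}).\tag{9}$$
Hence
$$R(q_n)\ge c_n+\|\mu\|^2/s^2-C\log\lambda-KH\log(n\sigma_n^2)-C.$$
The quadratic term dominates $\log\lambda$, which proves (i).

**Step 3: Compactness.** Under the hypotheses of (ii), the last inequality bounds $\|\mu\|$. All $t_{lij}$ and $w_{gi}u_{gj}$ are then bounded above. By (9), they are also bounded away from zero, as are the spare-to-spare variances. Since $u_{g1}=1$, each $u_{gj}$ and $w_{gi}$ is bounded above and away from zero.

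Pass to a subsequence on which $\mu,t,u,w$ converge. Let $G_l$ be the limiting active block of $\mu_l$. The limits of $\tilde A_l$ and $\tilde B_l$ are invertible.

**Step 4: Spare units carry no mean signal.** Multiply the first inequality in (8) for the two weights $j\to g$ and $g\to i$, with $i,j$ active. Since $v_{ig}v_{gj}\ge c/n$,
$$\|a_g\|^2\|b_g\|^2\le Cn\sigma_n^4\to0.$$
We now work with the limiting means. Suppose a spare unit has $b_g\ne0$. Then $a_g=0$. Also $a_{g'}=0$ for every spare $g'$ in the next layer, by (8) and the lower bound on $v_{g'g}$. The recursion $a_g=\sum_i\mu_{ig}a_i$ thus reduces to
$$0=\sum_{i\text{ active}}\mu_{ig}a_i.$$
The active $a_i$ are linearly independent, so these $\mu_{ig}$ vanish.

It follows that $\mu_{ig}b_g=0$ for every spare $g$ and active $i$. Therefore $\tilde B_l=G_l\tilde B_{l-1}$, which gives $\tilde B_l=B_l$ and $G_L\cdots G_1=M^*$. Since $a_gb_g^\top=0$ for spare units, we also have $\tilde A_l\tilde B_l=M^*$. Hence $\tilde A_l=A_l$.

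The limits form a configuration $z$. Let $Z_n$ collect the monomials of $\sqrt n(M-\bar M)$ indexed by weights $j\to i$ and paths $j\to g\to i$, with $i,j$ active and $g$ spare. Let $Y_n$ collect the rest. Then $Z_n\to Z(z)$, and (9) gives the bound on $R$. ∎

We now return to $r$ stacks. Let $F_k$ be the $k$-th diagonal block of $F$. For configurations over the $k$-th matrix of a mode, define
$$\Phi_k(z)=\mathbb E|Z(z)|_{F_k}^2+T\,\mathcal R(z).$$

**Lemma 6.** *The sequence in Theorem 2 splits by modes as stated there. Every subsequence converging to a mode has a further subsequence along which $\sqrt n(\theta-\hat\theta_n)$ converges in $\mathcal W_F$ to independent blocks $Z(z_1),\dots,Z(z_r)$, where $z_k$ minimizes $\Phi_k$.*

*Proof.* For any mode and any configurations $z_k'$ over its matrices, Lemmas 3(ii) and 4 give
$$2J(q_n)\le Trc_n+\sum_k\Phi_k(z_k')+o(1).\tag{10}$$
Thus $\mathbb E\ell_n=O(\log n/n)$, and Lemma 3(i) gives the splitting.

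Fix a subsequence converging to one mode, and put $y_n=n\,\mathbb E\|\theta-\hat\theta_n\|^2$. Each stack has $n\sigma_n^2\le y_n$. Lemmas 3(ii) and 5(i), together with (10), give
$$cy_n-TrKH\log y_n\le C.$$
So $y_n$ is bounded. Each stack therefore has $R\ge c_n-C$, and (10) then forces $R\le c_n+C$ for each stack.

Apply Lemma 5(ii) to all stacks, and put $\Delta_n=\sqrt n(\mathbb E\theta-\hat\theta_n)$. Independence of the stacks and Lemma 3(ii) give
$$2J(q_n)\ge Trc_n+\sum_k\Phi_k(z_k)+|\Delta_n|_F^2+\sum_k\mathbb E|Y_n^{(k)}|_{F_k}^2+o(1).$$
Taking $z_k'=z_k$ in (10) shows that $\Delta_n\to0$ and that $Y_n^{(k)}\to0$ in $L^2$. Taking arbitrary $z_k'$ shows that each $z_k$ is a minimizer. ∎

### A.6 Proof of Theorem 2

Constants are now independent of the architecture, $s$ and $T$.

Multiplying all $t_l$ and $w_g$ by $\tau$ multiplies $Z$ by $\sqrt\tau$ and subtracts $KH\log\tau$ from $\mathcal R$. This maps minimizers at temperature $K/H$ bijectively to minimizers at temperature $\tau K/H$. We may therefore take $T=K/H$. We first study one block and drop its index.

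**Step 1: Decomposing the objective.** Index the summands of (7) by $\gamma$. Give each layer weight $\omega_l=K/H$ and each spare unit weight $\omega_g=1/H$. These weights sum to one. Write the covariance of summand $\gamma$ as $\omega_\gamma\Sigma_\gamma$, so that
$$\Sigma:=\operatorname{Cov}Z=\sum_\gamma\omega_\gamma\Sigma_\gamma.$$
Each $\Sigma_g$ is a Kronecker covariance. The determinants needed in (2) are
$$\det(A_lB_{l-1})=\frac{\det M^*}{\det G_l},\qquad\det(A_{l+1}B_{l-1})=\frac{\det M^*}{\det G_l\det G_{l+1}}.$$
Put $\nu_l=m_{l-1}+m_l$, recalling that $m_0=m_L=0$. Substitution gives
$$\Phi(z)=\sum_\gamma\omega_\gamma D(\Sigma_\gamma)+\frac KH\,Q(G)+\text{const},\tag{11}$$
where the constant does not depend on $z$ and
$$Q(G)=\sum_l\big(\|G_l\|^2/s^2-2\nu_l\log|\det G_l|\big).$$

Each $\Sigma_\gamma$ can be multiplied by any positive scalar without changing the others or $G$. At a minimizer, therefore,
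$$\operatorname{tr}(F\Sigma_\gamma)=K^2\quad\text{for every }\gamma.\tag{12}$$

**Step 2: The smallest possible $Q$.** With $\rho_l=|\det G_l|^{1/K}$, we have $\|G_l\|^2\ge K\rho_l^2$. Thus
$$Q(G)\ge Q_0:=\min\Big\{K\sum_l\big(\rho_l^2/s^2-2\nu_l\log\rho_l\big):\ \rho_l>0,\ \prod_l\rho_l=|\det M^*|^{1/K}\Big\}.$$
This minimum is attained. Each summand is bounded below and diverges as $\rho_l\to\infty$, and the constraint then keeps every $\rho_l$ away from zero.

From now on let $\rho$ be a minimizer. The Lagrange condition says that $\rho_l^2/s^2-\nu_l$ is independent of $l$. Some $\rho_l$ is at most $\max(1,|\det M^*|^{1/K})$, so this common value is at most $Cs^{-2}$. In particular,
$$(\rho_1^2+\rho_L^2)/s^2\le m_1+m_{L-1}+Cs^{-2}\le CH\varepsilon.\tag{13}$$

**Step 3: A competitor.** Let $\Sigma^*$ be the best Kronecker covariance. Apply Lemma 1 to $M^*$ and $\Sigma^*$ to obtain $A,t,B$, and set
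$$G_1=\frac{\rho_1B}{|\det B|^{1/K}},\qquad G_L=\frac{\rho_LA}{|\det A|^{1/K}},\qquad G_l=\rho_lI\quad(1<l<L).$$
Their product is $M^*$. By (13), $Q(G)-Q_0\le CH\varepsilon$.

For $1\le l\le L-1$, the matrices $A_l$ and $B_l$ are scalar multiples of $A$ and $B$. Choose every $t_l$ and $w_gu_g^\top$ to be a suitable multiple of the rank-one array $t$. Then $\Sigma_\gamma=\Sigma^*$, except for summands involving $B_0$ or $A_L$. For those summands we can take $\Sigma_\gamma=\Gamma(A,t,I)$ or $\Gamma(I,t,B)$. They have bounded $D$ and total weight $(h_1+h_{L-1})/H\le\varepsilon$.

Comparing with this configuration in (11), every minimizer satisfies
$$D(\Sigma)\le\sum_\gamma\omega_\gamma D(\Sigma_\gamma)\le D(\Sigma^*)+C\varepsilon.\tag{14}$$
The first inequality is convexity.

**Step 4: Gaussianity.** By (12), all relevant second moments are bounded, so the Wasserstein bounds are immediate if $\varepsilon>1$. Suppose $\varepsilon\le1$. Then (14) gives $\lambda_{\min}(\Sigma)\ge c$.

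Conditional on the vectors $\zeta_g$, the matrix $Z$ is a centred Gaussian with covariance
$$\Sigma_\zeta=\sum_l\omega_l\Sigma_l+\sum_g\omega_g\Sigma_g(\zeta_g).$$
The matrices $\Sigma_g(\zeta_g)$ are independent and positive semidefinite, with means $\Sigma_g$. Their traces are nonnegative Gaussian quadratic forms. Hence
$$\mathbb E\|\Sigma_g(\zeta_g)\|^2\le\mathbb E\big(\operatorname{tr}\Sigma_g(\zeta_g)\big)^2\le3(\operatorname{tr}\Sigma_g)^2\le C.$$
Applying (4) conditionally gives
$$\mathcal W_F^2\big(Z,\mathcal N(0,\Sigma)\big)\le C\,\mathbb E\|\Sigma_\zeta-\Sigma\|^2\le C\sum_g\omega_g^2\le\frac CH\le C\varepsilon.\tag{15}$$

**Step 5: Wide stacks.** The layer summands have total weight $\beta=KL/H$. Since $D\ge0$, (14) gives
$$\sum_g\omega_g\big(D(\Sigma_g)-D(\Sigma^*)\big)\le C\varepsilon+\beta D(\Sigma^*).$$
Use Lemma 2 for the spare summands and (12) for the layer summands. Then
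$$\|\Sigma-\Sigma^*\|^2\le\sum_\gamma\omega_\gamma\|\Sigma_\gamma-\Sigma^*\|^2\le C(\varepsilon+\beta).\tag{16}$$

**Step 6: Assembling the blocks.** For a block-diagonal covariance,
$$2\,\mathrm{KL}\Big(\mathcal N\big(0,\textstyle\bigoplus_k\Sigma^{(k)}\big)\Big\|p_\infty\Big)=\sum_kD_k(\Sigma^{(k)})+\sum_k\log\det F_k-\log\det F.$$
Thus $\Sigma_{\rm MVG}$ consists of the blockwise minimizers $\Sigma^*$. Blockwise couplings combine, since $|x|_F^2\le r\sum_k|x_k|_{F_k}^2$.

By Lemma 6, it suffices to verify the theorem for the subsequential limits. Their covariances are positive definite, so the Gaussian KL terms converge as well. Part (a) follows from centring and (12). Part (b) follows from (14) and (15). In part (c), each $D_k(\Sigma^*)$ is zero, so (3), (14) and (15) apply. Part (d) follows from (4), (15) and (16). ∎

### A.7 Proof of Theorem 3

We check that $\tilde\ell_n$ is regular, with modes $\alpha I+\theta^*\mathbf 1^\top$ and centres $\alpha I+\hat\theta_n\mathbf 1^\top$.

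Near each of these modes the coupling penalty vanishes. Summing (R1) over columns gives (R1) for $\tilde\ell_n$, with matrix $I\otimes F$.

For (R2), suppose $\tilde\ell_n(M_n)\to0$ along a subsequence. Every $\theta_j$ approaches $\Theta^*$, by (R2) for $\ell_n$. The penalty tends to zero and $\delta_0$ is less than the separation between modes, so all columns eventually have the same nearest mode. Thus $M_n$ approaches the stated set of modes. Condition (R3) is immediate.

Each mode is invertible, because
$$\det(\alpha I+\theta^*\mathbf 1^\top)=\alpha^{d-1}(\alpha+\mathbf 1^\top\theta^*)\ne0.$$
Theorem 2(c) now applies with $r=1$, $K=d$ and $\tau=1$. Its limiting Gaussian is $\mathcal N(0,I\otimes F^{-1})$. Projecting onto the first column proves the theorem. ∎
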